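\documentclass[11pt, a4paper]{amsart}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\id}{\operatorname{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Umin}{U^{\min}}
\newcommand{\tmin}{\tau^{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fro}{\mathrm F}

\begin{document}

\title{Low-Rank Approximation in $H^1$: The Price of Minimal Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Hilbert tensor space with its canonical norm, best low-rank approximations
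of a tensor can be built from its minimal subspaces. The $H^1$-norm is not
canonical. Still, a truncated singular value decomposition (SVD) stays in the
minimal subspaces, whatever inner products are put on the factors. We study how
much $H^1$-accuracy this restriction costs.

For bivariate cosine polynomials of degree $N$ and fixed ranks $r\leq R$, we
compare the best rank $R$ error in the minimal subspaces with the unrestricted
best rank $r$ error. The worst ratio has the exact order
$N^{1/(\lfloor R/r\rfloor+1)}$. For the Tucker format in any fixed dimension
and $R=r$, the order is $N^{1/2}$. It is attained by a reweighted higher-order
SVD followed by an $H^1$-projection, whereas the $L^2$-SVD can lose a factor of
order $N$. For fixed $r$, a rank $R$ of order $\log N$ is necessary and
sufficient for a bounded ratio. For each prescribed enlargement of the ranks,
there is an entire function for which the ratio is unbounded.
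\end{abstract}

\maketitle

\section{Introduction}
\subsection{Approximation in Minimal Subspaces}
Suppose a function $u(x,y)$, say the numerical solution of an elliptic equation,
is to be compressed to a short sum
\begin{align*}
    u\approx\sum_{k=1}^r v_k\otimes w_k.
\end{align*}
Most standard methods take the $v_k$ from the span of the sections $u(\cdot,y)$
and the $w_k$ from the span of the sections $u(x,\cdot)$. These spans are the
\emph{minimal subspaces} of $u$, see \cite{FH, HB}. The truncated singular value
decomposition (SVD) is such a method for every choice of inner products on the
two factors, even a choice that depends on $u$. So are cross approximation and
the randomized SVD. In more variables the same is true of the higher-order SVD
(HOSVD) of \cite{DDV}.

If the error is measured in $L^2$, nothing is lost in this way. Projecting an
approximation onto the tensor product of the minimal subspaces increases neither
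its rank nor its error.

In $H^1$ the situation is different. For $N\geq2$, consider on $(0,\pi)^2$
\begin{align}\label{eq:example}
    u(x,y)=\cos x\,\big(\sqrt N+\cos Ny\big)+1+N^{-1/2}\cos Nx.
\end{align}
The product $(\cos x+N^{-1}\cos Nx)(\sqrt N+\cos Ny)$ differs from $u$ by
$1-N^{-1}\cos Nx\cos Ny$, which is bounded in $H^1$ uniformly in $N$. We will
see that every product taken from the minimal subspaces of $u$ has an
$H^1$-error of order at least $\sqrt N$.

\subsection{The Singular Value Decomposition in $H^1$}
Ali and Nouy \cite{AN1} showed that best approximations of bounded Tucker rank
exist in $H^1$, studied minimal subspaces of $H^1$-functions, and analyzed the
$H^1$-error of the $L^2$-SVD and HOSVD. The closest work to ours is their sequel
\cite{AN2}, which considers the SVD in stronger norms. Under additional
regularity, \cite[Theorem 2.6]{AN2} bounds the $H^1$-error of a rank $r$
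projection by the singular values in $H^1\otimes L^2$ and $L^2\otimes H^1$. For
cosine polynomials of degree $N$, the factor in that bound is $O(rN^2)$. Its
analogue in $d$ variables, \cite[Theorem 2.7]{AN2}, is exponential in $d$.

Three other works are related. Bachmayr and Dahmen \cite{BD} control Sobolev
errors by rescaling wavelet coefficients with exponential sums, at the cost of a
logarithmic factor in the ranks. Woodruff and Yasuda \cite{WY} treat weighted
Frobenius norms by dividing a low-rank matrix by the weights. Neither method is
confined to the minimal subspaces. For the entrywise $\ell_1$-norm, Song,
Woodruff and Zhong \cite{SWZ} gave lower bounds for approximations spanned by
rows of the given matrix. We know of no such lower bound for Sobolev norms.

Our aim is to find out how far \emph{any} method that stays in the minimal
subspaces can improve on the $L^2$-SVD. Let $K_N(r,R)$ be the worst ratio, over
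cosine polynomials of degree at most $N$ in each of $d$ variables, of the best
$H^1$-error with Tucker ranks $R$ in the minimal subspaces to the unrestricted
best $H^1$-error with Tucker ranks $r$. Our main result is that, for $d=2$ and
fixed $1\leq r\leq R$,
\begin{align}\label{eq:main}
    K_N(r,R)\sim N^{1/(\lfloor R/r\rfloor+1)},\qquad N\rightarrow\infty.
\end{align}
Thus the exponent is $1/2$ until the rank has been doubled, $1/3$ until it has
been tripled, and so on. If only one of the two factors is restricted, the exact
exponent is $1/(2\lfloor R/r\rfloor)$.

For every fixed $d\geq2$ we prove \eqref{eq:main} when $R<2r$, and we give a
variant of the HOSVD that attains the order $N^{1/2}$ with a constant
$O(d^{3/2})$. The factor $N$ lost by the $L^2$-SVD can therefore be reduced to
its square root within the minimal subspaces, and no further. For $d\geq3$ and
$R\geq2r$ we do not determine the exponent. We do show that, for fixed $d$ and
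$r$, a rank $R\sim\log N$ is necessary and sufficient for a bounded ratio.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:lower} contains
the lower bound, and an entire function whose minimal subspaces give no
quasi-optimal approximations. Section \ref{sec:upper} contains the matching
upper bounds, first for $d=2$ and then for general $d$.

\section{Preliminaries}\label{sec:prelim}
Our notation follows \cite{AN1}. We write $A\sim B$ if $A/B$ is bounded above
and below by positive constants that do not depend on $N$. The Frobenius norm of
a matrix is $\|\cdot\|_\Fro$. All spaces are real.

\subsection{Sobolev Spaces}
Let $\Omega=(0,\pi)^d$, $d\geq2$. The $L^2$- and $H^1$-norms, in one or several
variables, are $\|\cdot\|_0$ and $\|\cdot\|_1$. The directional norm
\begin{align*}
    \|v\|_{e_j}^2:=\|v\|_0^2+\|\partial_jv\|_0^2
\end{align*}
is the canonical Hilbert tensor norm with $H^1$ in the $j$-th factor and $L^2$
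in the others. We have
$\|v\|_{e_j}^2\leq\|v\|_1^2\leq\sum_{i=1}^d\|v\|_{e_i}^2$.

Let $c_k$, $k\geq0$, be the function $\cos kx$ normalized in $L^2(0,\pi)$. The
products $c_{k_1}\otimes\cdots\otimes c_{k_d}$ form an orthogonal basis of
$H^1(\Omega)$, with squared norms $1+k_1^2+\ldots+k_d^2$. Those with all
$k_j\leq N$ span the space $\mc P_N$ of cosine polynomials of degree at most
$N$.

\subsection{Minimal Subspaces and Approximation Errors}
\begin{definition}[Minimal Subspaces]
    For $u\in H^1(\Omega)$, the space $\Umin_j(u)$ is the $H^1$-closed span of
    the functions of $x_j$ obtained by integrating $u$ against products of
    $L^2$-functions of the other variables.
\end{definition}
This is the definition from \cite[Section 3.2]{AN1}. If $u$ is an algebraic
tensor, i.e., a finite sum of products of $H^1$-functions, these spaces are
finite dimensional and $u\in\bigotimes_j\Umin_j(u)$. For such $u\neq0$ we set
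\begin{align*}
    \Gamma(u):=\max_{1\leq j\leq d}\;\sup_{0\neq f\in\Umin_j(u)}
    \frac{\|f\|_1}{\|f\|_0}.
\end{align*}
This is the constant of \cite[Theorem 4.4]{AN1} at full rank. On $\mc P_N$ we
have $\Gamma(u)^2\leq1+N^2$.

Let $\mc T_r$ be the set of algebraic tensors $v$ with $\dim\Umin_j(v)\leq r$
for all $j$. For $d=2$ these are the tensors of rank at most $r$.

\begin{definition}[Free and Restricted Errors]
    For $u\in H^1(\Omega)$ and $1\leq r\leq R$, let
    \begin{align*}
        \tau_r(u)&:=\inf\{\|u-v\|_1:v\in\mc T_r\},\\
        \tmin_R(u)&:=\inf\Big\{\|u-v\|_1:v\in\mc T_R,\;
        \Umin_j(v)\subset\Umin_j(u)\text{ for all }j\Big\}.
    \end{align*}
    We denote by $K_N(r,R)$ the least $K\geq0$ such that
    $\tmin_R(u)\leq K\tau_r(u)$ for all $u\in\mc P_N$.
\end{definition}
By \cite[Theorem 3.3]{AN1}, $\mc T_r$ is weakly closed in $H^1(\Omega)$, so the
first infimum is attained. For $u\in\mc P_N$ it is attained in $\mc P_N$,
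because deleting the frequencies above $N$ increases neither the ranks nor the
error.

\subsection{Singular Value Decompositions}
For $d=2$, let $\sigma^{10}_i$ and $\sigma^{01}_i$ be the singular values of $u$
with respect to $\|\cdot\|_{e_1}$ and $\|\cdot\|_{e_2}$. Each truncated SVD is
optimal in its own norm, and so
\begin{align}\label{eq:tails}
    \eps_r(u)^2:=\sum_{i>r}\left((\sigma_i^{10})^2+(\sigma_i^{01})^2\right)
    \leq2\tau_r(u)^2.
\end{align}

For general $d$, the truncated $L^2$-HOSVD $u_r$ is quasi-optimal in $L^2$ with
constant $\sqrt d$, see \cite[Theorem 10.3]{HB}. For an algebraic tensor this
gives $\|u-u_r\|_1\leq d\,\Gamma(u)\tau_r(u)$. The first power of $\Gamma(u)$ is
needed. Indeed, for $u=2c_0\otimes c_0+c_N\otimes c_N$ we have
$\|u-u_1\|_1>N$ and $\tau_1(u)\leq2$.

\section{Lower Bounds in $H^1$}\label{sec:lower}
We use functions that are the sum of a slow cosine and a small fast cosine. The
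slow part carries the $L^2$-norm and the fast part carries the derivative. A
free approximation may use the two parts separately. An approximation in the
minimal subspaces has to keep them together, and their sum then behaves like a
single cosine of intermediate frequency.

\subsection{Cosine Polynomials}
\begin{lemma}\label{lemma:block}
    Let $d=2$, let $r\geq1$, $m\geq2$, $L\geq mr$ and $M\geq2^mL$ be integers,
    and put $\rho:=(M/L)^{1/m}$. There is a cosine polynomial $u$ of rank $mr$,
    with all frequencies in $[L,2M)$, such that
    \begin{align*}
        \tau_r(u)\leq8L\sqrt{mr},\qquad
        \tmin_R(u)\geq\frac{L\rho}{2}\sqrt{mr-R}\quad\text{for all }R<mr.
    \end{align*}
\end{lemma}
\begin{proof}
    We first take $r=1$. Choose distinct normalized cosines $f_1,\ldots,f_m$
    with frequencies in $[L,2L)$ and $g_1,\ldots,g_m$ with frequencies in
    $[M,2M)$. Set
    \begin{align*}
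        p_i:=f_i+\rho^{i-m}g_i,\qquad q_i:=f_i+\rho^{i-1-m}g_i,
    \end{align*}
    and, with all indices in $\{1,\ldots,m\}$,
    \begin{align}\label{eq:block}
        u:=\sum_{\substack{j\leq i\\ i,j\text{ odd}}}
        \rho^{1-(i+j)/2}\,p_i\otimes q_j
        +\sum_{\substack{j\leq i\\ i,j\text{ even}}}
        \rho^{1-(i+j)/2}\,q_j\otimes p_i.
    \end{align}

    \emph{The free error.} We approximate $u$ by
    \begin{align*}
        v:=\bigg(\sum_{i\text{ odd}}\rho^{(i+1)/2-m}g_i
        +\sum_{j\text{ even}}\rho^{1-j/2}f_j\bigg)\otimes
        \bigg(\sum_{j\text{ odd}}\rho^{(1-j)/2}f_j
        +\sum_{i\text{ even}}\rho^{i/2-m}g_i\bigg).
    \end{align*}
    Expand $u-v$ in products of cosines. Define the size of a term as the
    modulus of its coefficient, multiplied by $\rho^m$ if one of its factors is
    some $g_i$. Since $M=L\rho^m$, the error $\|u-v\|_1^2$ is at most $8L^2$
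    times the sum of the squared sizes.

    Let $i$ and $j$ be odd, and $n:=|i-j|/2$. If $j\leq i$, the term
    $g_i\otimes f_j$ has the coefficient $\rho^{1+(i-j)/2-m}$ in both $u$ and
    $v$, and it cancels. The other three terms of $p_i\otimes q_j$, namely
    $f_i\otimes f_j$, $f_i\otimes g_j$ and $g_i\otimes g_j$, have the sizes
    \begin{align*}
        \rho^{1-j-n},\qquad\rho^{-n},\qquad\rho^{i-m-n},
    \end{align*}
    all at most $\rho^{-n}$. If $j>i$, then $n\geq1$ and the only term is
    $g_i\otimes f_j$, of size $\rho^{1-n}$. The same holds for even $i$ and $j$
    with the factors exchanged. As $\rho\geq2$, we have
    $\sum_{n\geq0}\rho^{-2n}\leq4/3$, so these terms contribute at most $16m/3$.

    The remaining terms come from $v$ and have indices of different parity.
    Those with two slow factors contribute at most $(4/3)^2$. Among those with
    two fast factors, the largest has the indices $m-1$ and $m$ in some order,
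    and its size is $\rho^m\rho^{m-2m}=1$. They also contribute at most
    $(4/3)^2$. Hence
    \begin{align*}
        \|u-v\|_1^2\leq8L^2\left(\frac{16m}{3}+\frac{32}{9}\right)\leq64mL^2.
    \end{align*}

    \emph{The restricted error.} Assign the level $i$ to $p_i$ and the level
    $i-1$ to $q_i$. A function of level $s$ has $L^2$-norm at least $1$, and its
    derivative has $L^2$-norm at least $M\rho^{s-m}=L\rho^s$. Denote the left
    factors in \eqref{eq:block} by $\psi_1,\ldots,\psi_m$ and the right factors
    by $\phi_1,\ldots,\phi_m$, with levels $s_i$ and $t_j$. Every $s_i$ is odd
    and every $t_j$ is even. Therefore
    \begin{align}\label{eq:parity}
        \|\psi_i\otimes\phi_j\|_1\geq L\rho^{\max(s_i,t_j)}
        \geq L\rho^{(s_i+t_j+1)/2}.
    \end{align}
    The products $\psi_i\otimes\phi_j$ are $H^1$-orthogonal, because no pair of
    frequencies occurs in two of them. For $w=\sum w_{ij}\psi_i\otimes\phi_j$,
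    let $\widehat w$ be the matrix with entries $\rho^{(s_i+t_j+1)/2}w_{ij}$.
    This is a scaling of rows and columns, so $\widehat w$ and $w$ have the same
    rank. By \eqref{eq:parity}, $\|w\|_1\geq L\|\widehat w\|_\Fro$.

    By \eqref{eq:block}, $\widehat u=\rho T$, where $T$ is, after reordering, a
    direct sum of two square triangular matrices filled with ones. Their inverses
    are bidiagonal with entries $\pm1$, so all singular values of $T$ are at
    least $1/2$. In particular, $u$ has rank $m$, and the $\psi_i$ and $\phi_j$
    are bases of its minimal subspaces. If $w$ has rank at most $R$, the
    Eckart--Young theorem gives
    \begin{align*}
        \|u-w\|_1\geq L\|\rho T-\widehat w\|_\Fro\geq\frac{L\rho}{2}\sqrt{m-R}.
    \end{align*}

    For general $r$, add $r$ copies of \eqref{eq:block} with disjoint sets of
    frequencies. This is possible since $L\geq mr$. The errors of the $r$ free
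    approximations are orthogonal. The estimate \eqref{eq:parity} also holds for
    factors from different copies, and $T$ becomes a direct sum of $2r$
    triangular matrices of total order $mr$. Both bounds follow.
\end{proof}

\begin{theorem}\label{thm:lower}
    Let $d\geq2$, and let $m$ be an integer with $r\leq R<mr$. If $N\geq4^mr$,
    then
    \begin{align*}
        K_N(r,R)\geq\frac1{40}\left(1-\frac{R}{mr}\right)^{1/2}
        \left(\frac Nr\right)^{1/m}.
    \end{align*}
\end{theorem}
\begin{proof}
    Apply Lemma \ref{lemma:block} with $L=mr$ and $M=\lfloor N/2\rfloor$. Then
    $M\geq2^mL$, since $2^{m-1}\geq m$. Moreover,
    \begin{align*}
        \rho\geq(3m)^{-1/m}(N/r)^{1/m}\geq6^{-1/2}(N/r)^{1/m},
    \end{align*}
    and $16\sqrt6<40$. For $d>2$ take $u\otimes c_0\otimes\cdots\otimes c_0$.
    Its additional minimal subspaces are spanned by $c_0$, so both bounds of the
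    lemma persist.
\end{proof}

\subsection{An Entire Function}
Without a bound on the degree, neither smoothness nor a prescribed enlargement
of the ranks restores quasi-optimality.

\begin{theorem}\label{thm:entire}
    Let $d=2$ and let $\varphi:\N\rightarrow\N$ satisfy $\varphi(r)\geq r$.
    There is a function $u\in H^1(\Omega)$, the restriction of an entire
    function, such that
    \begin{align*}
        \tmin_{\varphi(r)}(u)\geq\varphi(r)\,\tau_r(u)>0
        \quad\text{for infinitely many }r.
    \end{align*}
\end{theorem}
\begin{proof}
    Define recursively $r_n:=1+\sum_{i<n}m_i$ and $m_n:=\varphi(r_n)+1$. Let
    $u_n$ be the polynomial from Lemma \ref{lemma:block} with $r=1$, $m=m_n$,
    $\rho=18m_n^2$, and with $L_n\geq m_n$ so large that $[L_n,2M_n)$ lies to
    the right of all earlier frequency intervals. Choose $\alpha_n>0$ so small
    that $\alpha_n|u_n|\leq2^{-n}$ on the ball of radius $n$ in $\mathbb C^2$,
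    and
    \begin{align*}
        \alpha_n\|u_n\|_1\leq2^{-n}\alpha_iL_i\quad\text{for all }i<n.
    \end{align*}
    Then $u:=\sum_n\alpha_nu_n$ is entire and the series converges in
    $H^1(\Omega)$. Keeping the first $n-1$ summands and approximating the $n$-th
    with rank one, we get
    \begin{align*}
        \tau_{r_n}(u)\leq8\alpha_nL_n\sqrt{m_n}+\alpha_nL_n
        \leq9\alpha_nL_nm_n.
    \end{align*}

    Let $E_n$ be the projection onto the frequencies in $[L_n,2M_n)$. It maps
    each function that generates $\Umin_j(u)$ into $\Umin_j(u_n)$, and by
    continuity it maps all of $\Umin_j(u)$ there. The projection
    $E_n\otimes E_n$ is $H^1$-orthogonal, does not increase ranks and sends $u$
    to $\alpha_nu_n$. Thus
    \begin{align*}
        \tmin_{\varphi(r_n)}(u)\geq\alpha_n\tmin_{m_n-1}(u_n)
        \geq9\alpha_nL_nm_n^2\geq m_n\tau_{r_n}(u).
    \end{align*}
    Finally, integrating against functions in the range of $E_n$ shows
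    $\Umin_j(u_n)\subset\Umin_j(u)$. Hence $u$ has infinite rank, and
    $\tau_r(u)>0$ for every $r$.
\end{proof}

\begin{remark}
    Let $d=2$, and suppose the $H^1$-orthogonal projections $P^j$ onto
    $\Umin_j(u)$ have $L^2$-norm at most $\kappa$, as in
    \cite[Assumption 3.5]{AN1}. Then $P^1\otimes P^2$ fixes $u$ and has norm at
    most $\kappa$ for both directional norms, so that
    $\tmin_r(u)\leq\sqrt2\kappa\,\tau_r(u)$. By Theorem \ref{thm:entire}, that
    assumption can fail for an entire function. Our example nevertheless lies in
    the $H^1$-closure of the tensor product of its minimal subspaces.
\end{remark}

\section{Sharp $H^1$-Error Bounds in Minimal Subspaces}\label{sec:upper}
\subsection{Two Variables}
Let $d=2$. We have one truncated SVD for each directional norm. The first is
accurate in $H^1$ where the frequency in $x$ dominates, and the second where the
frequency in $y$ dominates. We will join them across $m$ frequency bands. The
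sharp exponent requires doing so with rank $(m-1)r$, and for this we need the
following lemma. Its proof combines the balancing transformation of systems
theory \cite{Moore} with principal angles \cite{BG}.

\begin{lemma}\label{lemma:complement}
    Let $F$ be a matrix with $2r$ columns and $G$ a matrix with $2r$ rows. Let
    $W',W''\subset\R^{2r}$ be subspaces of dimension $r$, and let $\delta>0$.
    There is a common complement $W$ of $W'$ and $W''$ such that
    \begin{align*}
        \|F\Pi G\|_\Fro^2\leq2\|FG\|_\Fro^2+\delta,
    \end{align*}
    where $\Pi$ is the projection along $W$ onto either $W'$ or $W''$.
\end{lemma}
\begin{proof}
    Put $P:=F^TF+\xi I$ and $Q:=GG^T+\xi I$, with $\xi>0$ so small that
    $\tr(PQ)\leq\|FG\|_\Fro^2+\delta/2$. Write $Q^{1/2}PQ^{1/2}=O\Sigma^2O^T$,
    with $O$ orthogonal and $\Sigma=\operatorname{diag}(\sigma_i)$ positive. The
    matrix $Z:=Q^{1/2}O\Sigma^{-1/2}$ satisfies $Z^TPZ=Z^{-1}QZ^{-T}=\Sigma$.
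    Replace $F$ by $FZ$, $G$ by $Z^{-1}G$ and the subspaces by their images
    under $Z^{-1}$. In these coordinates, every matrix $\Pi$ satisfies
    \begin{align*}
        \|F\Pi G\|_\Fro^2\leq\sum_{i,j}\sigma_i\sigma_j\Pi_{ij}^2
        \leq\sum_{i,j}\frac{\sigma_i^2+\sigma_j^2}{2}\Pi_{ij}^2
        \leq\|\Pi\|^2\tr(\Sigma^2)=\|\Pi\|^2\tr(PQ),
    \end{align*}
    where $\|\Pi\|$ is the spectral norm.

    Choose orthonormal bases $\{x_i\}$ of $W'$ and $\{y_i\}$ of $W''$ with
    $x_i^Ty_j=\delta_{ij}\cos\theta_i$ and $0\leq\theta_i\leq\pi/2$. The vectors
    $z_i:=(x_i+y_i)/|x_i+y_i|$ are orthonormal. Let $W$ be their orthogonal
    complement. The projection along $W$ onto $W'$ is
    $\sum_ix_iz_i^T/\cos(\theta_i/2)$, which has norm at most $\sqrt2$. The same
    holds for $W''$.
\end{proof}

\begin{theorem}\label{thm:upper}
    Let $d=2$, let $u\neq0$ be an algebraic tensor, and let $r\geq1$ and
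    $m\geq2$ be integers. Then
    \begin{align*}
        \tmin_{(m-1)r}(u)\leq\sqrt{52}\;\Gamma(u)^{1/m}\eps_r(u)
        \leq11\,\Gamma(u)^{1/m}\tau_r(u).
    \end{align*}
\end{theorem}
\begin{proof}
    Choose bases of the two minimal subspaces that are $L^2$-orthonormal and
    $H^1$-orthogonal. Denote their squared $H^1$-norms by
    $\lambda_p,\mu_q\in[1,\Gamma(u)^2]$. We identify
    $\Umin_1(u)\otimes\Umin_2(u)$ with a space of matrices, on which
    \begin{align}\label{eq:maxweight}
        \|Z\|_1^2\leq2\sum_{p,q}\max(\lambda_p,\mu_q)Z_{pq}^2.
    \end{align}
    Let $U$ represent $u$, and let $A$ and $B$ represent its rank $r$ truncated
    SVDs for $\|\cdot\|_{e_1}$ and $\|\cdot\|_{e_2}$. The numbers
    \begin{align*}
        \eta_{pq}:=\lambda_p(U-A)_{pq}^2+\mu_q(U-B)_{pq}^2
    \end{align*}
    sum to $\eps_r(u)^2$, and
    \begin{align}\label{eq:difference}
        \min(\lambda_p,\mu_q)(A-B)_{pq}^2\leq2\eta_{pq}.
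    \end{align}
    Put $\rho:=\Gamma(u)^{1/m}$ and $t_b:=\rho^{2b}$. Partition the row indices
    into bands $I_1,\ldots,I_m$ with $\lambda_p\in[t_{b-1},t_b]$ for $p\in I_b$.
    Partition the column indices likewise into $J_1,\ldots,J_m$. Empty bands are
    allowed.

    \emph{The approximation.} Factor $A=A_1A_2$ and $B=B_1B_2$ with inner
    dimension $r$, and put
    \begin{align*}
        F:=\begin{pmatrix}A_1&B_1\end{pmatrix},\qquad
        G:=\begin{pmatrix}A_2\\-B_2\end{pmatrix},\qquad
        E:=\begin{pmatrix}\id_r&0\\0&0\end{pmatrix}\in\R^{2r\times2r}.
    \end{align*}
    Then $A=FEG$, $B=F(E-\id)G$ and $A-B=FG$. For $0\leq b\leq m$, let $H_b$ be
    the matrix that agrees with $F(E-\id)$ on the rows in
    $I_1\cup\ldots\cup I_b$ and with $FE$ on the other rows.

    Set $W_0:=\ker E$ and $W_m:=\operatorname{Im}E$. Suppose that
    $W_1,\ldots,W_{m-1}$ are subspaces of dimension $r$ with
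    $W_{b-1}\oplus W_b=\R^{2r}$ for $1\leq b\leq m$. Let $\Pi_b$ be the
    projection onto $W_{b-1}$ along $W_b$. Define $X$ by letting its columns in
    $J_b$ be those of
    \begin{align*}
        \big(H_{b-1}\Pi_b+H_b(\id-\Pi_b)\big)G.
    \end{align*}
    All columns of $X$ lie in $\sum_{b=0}^mH_bW_b$. Since $H_0=FE$ vanishes on
    $W_0$ and $H_m=F(E-\id)$ vanishes on $W_m$, the rank of $X$ is at most
    $(m-1)r$. On the block $I_a\times J_b$ we have
    \begin{align*}
        X=\begin{cases}
            A,&a>b,\\
            B,&a<b,\\
            B+D_b,&a=b<m,\\
            A-D_m,&a=b=m,
        \end{cases}
    \end{align*}
    where $D_b:=F\Pi_bG$ for $b<m$ and $D_m:=F(\id-\Pi_m)G$.

    \emph{The choice of the subspaces.} For $1\leq b\leq m-1$, consider the set
    $\Lambda_b:=(I_b\cup I_{b+1})\times(J_b\cup J_{b+1})$ with the weights
    \begin{align*}
        \omega^b_{pq}:=\min(\lambda_p,t_b)\min(\mu_q,t_b)/t_b
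        \leq\min(\lambda_p,\mu_q).
    \end{align*}
    They equal $\lambda_p\mu_q/t_b$ on $I_b\times J_b$ and $t_b$ on
    $I_{b+1}\times J_{b+1}$. On both of these blocks we therefore have
    \begin{align}\label{eq:omega}
        \max(\lambda_p,\mu_q)\leq\rho^2\omega^b_{pq}.
    \end{align}
    We choose $W_1,\ldots,W_{m-1}$ in this order. To obtain $W_b$, keep only the
    rows of $F$ and the columns of $G$ that belong to $\Lambda_b$, multiply them
    by $\min(\lambda_p,t_b)^{1/2}$ and $(\min(\mu_q,t_b)/t_b)^{1/2}$,
    respectively, and apply Lemma \ref{lemma:complement} with $W'=W_{b-1}$ and
    $W''=W_m$. This controls $\Pi_b$ for $b<m$. The last step also controls
    $\id-\Pi_m$, which is the projection onto $W_m$ along $W_{m-1}$. Put
    $\Lambda_m:=\Lambda_{m-1}$. By the lemma, \eqref{eq:difference} and
    \eqref{eq:omega},
    \begin{align*}
        \sum_{I_b\times J_b}\max(\lambda_p,\mu_q)(D_b)_{pq}^2
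        \leq\rho^2\Big(4\sum_{\Lambda_b}\eta_{pq}+\delta\Big),
        \qquad1\leq b\leq m.
    \end{align*}

    \emph{The error.} Outside the diagonal blocks,
    $\max(\lambda_p,\mu_q)(U-X)_{pq}^2\leq\eta_{pq}$. On $I_b\times J_b$ we have
    $\max(\lambda_p,\mu_q)\leq\rho^2\min(\lambda_p,\mu_q)$, and so
    \begin{align*}
        \max(\lambda_p,\mu_q)(U-X)_{pq}^2
        \leq2\rho^2\eta_{pq}+2\max(\lambda_p,\mu_q)(D_b)_{pq}^2.
    \end{align*}
    Each pair $(p,q)$ belongs to at most three of the sets
    $\Lambda_1,\ldots,\Lambda_m$. With \eqref{eq:maxweight} we arrive at
    \begin{align*}
        \|U-X\|_1^2\leq2\left(2\rho^2\eps_r(u)^2
        +2\rho^2\big(12\eps_r(u)^2+m\delta\big)\right)
        =52\rho^2\eps_r(u)^2+4m\rho^2\delta.
    \end{align*}
    Letting $\delta\rightarrow0$ proves the first inequality. The second follows
    from \eqref{eq:tails}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper}, with $\Gamma(u)^2\leq2N^2$, give
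\eqref{eq:main} with explicit constants.

\begin{corollary}\label{cor:main}
    Let $d=2$, $1\leq r\leq R$, $m:=\lfloor R/r\rfloor+1$ and $N\geq4^mr$. Then
    \begin{align*}
        \frac1{40}\left(1-\frac R{mr}\right)^{1/2}\left(\frac Nr\right)^{1/m}
        \leq K_N(r,R)\leq14\,N^{1/m}.
    \end{align*}
\end{corollary}

\begin{remark}
    For $m=2$, Theorem \ref{thm:upper} bounds a rank $r$ error by the same
    singular values as \cite[Theorem 2.6]{AN2}, although for a different
    approximation. On $\mc P_N$ the factor $O(rN^2)$ is replaced by
    $O(N^{1/2})$, uniformly in $r$. By \eqref{eq:tails} and Theorem
    \ref{thm:lower}, no smaller power of $N$ is possible in the minimal
    subspaces.
\end{remark}

\subsection{One Free Factor}
One may take only the left factors from $\Umin_1(u)$ and then optimize the right
factors in $H^1$, as in a Galerkin method with a basis of snapshots. Let
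$\tau^{\mathrm{left}}_R(u)$ be the infimum of $\|u-v\|_1$ over $v\in\mc T_R$
with $\Umin_1(v)\subset\Umin_1(u)$, and define $K^{\mathrm{left}}_N(r,R)$
accordingly. This freedom improves the exponent only when $R\geq2r$.

\begin{proposition}\label{prop:left}
    Let $d=2$, fix $1\leq r\leq R$ and put $k:=\lfloor R/r\rfloor$. Then
    $K^{\mathrm{left}}_N(r,R)\sim N^{1/(2k)}$ as $N\rightarrow\infty$.
\end{proposition}
\begin{proof}
    Put $\|f\|_{(t)}^2:=\|f'\|_0^2+t\|f\|_0^2$, so that
    $\|\sum_lw_l\otimes c_l\|_1^2=\sum_l\|w_l\|_{(1+l^2)}^2$. Let $P_t$ be the
    $\|\cdot\|_{(t)}$-orthogonal projection onto $\Umin_1(u)$. Its squared norm
    with respect to $\|\cdot\|_{(s)}$ is at most $\max(s/t,t/s)$. For each
    $l\leq N$, one of the $k$ numbers $(1+N^2)^{(2j-1)/(2k)}$, $1\leq j\leq k$,
    is within a factor $(1+N^2)^{1/(2k)}$ of $1+l^2$. Call it $t(l)$. If
    $v=\sum_{l\leq N}v_l\otimes c_l$ is a best rank $r$ approximation of
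    $u\in\mc P_N$, then $\sum_l(P_{t(l)}v_l)\otimes c_l$ has rank at most $kr$.
    Each $P_t$ fixes the coefficient functions of $u$, so the error is at most
    $(1+N^2)^{1/(4k)}\tau_r(u)$.

    For the lower bound, let $L:=(k+1)r$, let $\rho$ be the largest integer with
    $2L\rho^{2k}\leq N$, and assume $\rho\geq2$. Take distinct normalized
    cosines $f_0,\ldots,f_k$ with frequencies in $[L,2L)$ and $g_1,\ldots,g_k$
    with frequencies in $[L\rho^{2k},2L\rho^{2k})$. For $0\leq j\leq k$, take a
    normalized cosine $\phi_j$ with frequency in $[L\rho^{2j},2L\rho^{2j})$. Set
    $\psi_0:=f_0$, $\psi_i:=f_i+\rho^{2i-1-2k}g_i$ for $i\geq1$, and
    \begin{align*}
        b:=\sum_{j=0}^k\rho^{-j}\phi_j,\qquad
        u:=\rho\,\psi_0\otimes b
        +\sum_{0\leq j<i\leq k}\rho^{1-i-j}\psi_i\otimes\phi_j.
    \end{align*}
    Then
    \begin{align*}
        u-\Big(\rho f_0+\sum_{i=1}^k\rho^{i-2k}g_i\Big)\otimes b
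        =\sum_{j<i}\rho^{1-i-j}f_i\otimes\phi_j
        -\sum_{1\leq i\leq j}\rho^{i-j-2k}g_i\otimes\phi_j,
    \end{align*}
    and each of these $k(k+1)$ terms has $H^1$-norm at most $\sqrt8L$.

    In a restricted approximation we may project the right factors onto the span
    of the cosines $\phi_j$ without increasing the error. The products
    $\psi_i\otimes\phi_j$ are $H^1$-orthogonal, with norms at least
    $L\rho^{\max(2i-1,2j)}\geq L\rho^{i+j}$. Scale the coefficients of $u$ by
    $\rho^{i+j}$ and move row $0$ to the end. The result is $\rho$ times a
    triangular matrix of ones of order $k+1$. As in Lemma \ref{lemma:block}, the
    sum of $r$ copies with disjoint frequencies has
    $\tau_R^{\mathrm{left}}\geq L\rho/2$, because $R<(k+1)r$. Its error $\tau_r$
    is bounded independently of $N$.
\end{proof}

The same scaling proves the claim about \eqref{eq:example}. There $k=1$,
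$\rho=\sqrt N$, $\psi_0=\cos x$, $\psi_1=1+N^{-1/2}\cos Nx$, $\phi_0=1$ and
$\phi_1=\cos Ny$.

\subsection{Higher Dimensions}
We finally turn to $d\geq2$. The following lemma reduces approximation in a
tensor product of subspaces to pairs of directions. It allows us to avoid
constants that are exponential in $d$.

\begin{lemma}\label{lemma:pairs}
    Let $u\in H^1(\Omega)$ and $V=\bigotimes_{j=1}^dV_j$, with finite
    dimensional $V_j\subset H^1(0,\pi)$. Suppose that for all $i\neq j$ there is
    a $y_{ij}\in V$ within distance $\delta$ of $u$ in both $\|\cdot\|_{e_i}$
    and $\|\cdot\|_{e_j}$. Then there is a $w\in V$ with
    $\|u-w\|_1\leq2d\delta$.
\end{lemma}
\begin{proof}
    Choose $L^2$-orthonormal and $H^1$-orthogonal bases of the $V_j$. In the
    product basis, $\|v\|_{e_i}^2=\sum_\nu\lambda_i(\nu)v(\nu)^2$ for $v\in V$
    and every $i$. Let $z_i$ be the $\|\cdot\|_{e_i}$-orthogonal projection of
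    $u$ onto $V$. Then $\|u-z_i\|_{e_i}$, $\|z_i-y_{ij}\|_{e_i}$ and
    $\|z_j-y_{ij}\|_{e_j}$ are all at most $\delta$. For each $\nu$, choose an
    index $j(\nu)$ that maximizes $\lambda_j(\nu)$, and set
    $w(\nu):=z_{j(\nu)}(\nu)$. Then
    \begin{align*}
        \|w-z_i\|_{e_i}^2
        &=\sum_{j\neq i}\;\sum_{\nu:\,j(\nu)=j}\lambda_i(\nu)
        \big(z_j(\nu)-z_i(\nu)\big)^2\\
        &\leq2\sum_{j\neq i}\left(\|z_j-y_{ij}\|_{e_j}^2
        +\|y_{ij}-z_i\|_{e_i}^2\right)\leq4(d-1)\delta^2.
    \end{align*}
    By orthogonality, $\|u-w\|_{e_i}^2\leq4d\delta^2$. It remains to sum over
    $i$.
\end{proof}

Let $S=\bigotimes_{j=1}^dS_j$, where the $S_j\subset H^1(0,\pi)$ are finite
dimensional and $\|f\|_1\leq\Gamma\|f\|_0$ on each $S_j$, with $\Gamma\geq1$.
Examples are $\mc P_N$ and finite element spaces. For functions of any number of
variables, put
\begin{align*}
    \|f\|_*^2:=\|f\|_0^2+\Gamma^{-1}\|\nabla f\|_0^2.
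\end{align*}
Let $\|\cdot\|_{*,j}$ be the canonical norm on
$S_j\otimes(\bigotimes_{i\neq j}S_i)$ with $\|\cdot\|_*$ on both factors.

\begin{definition}[Reweighted HOSVD]\label{def:hosvd}
    For $u\in S$, let $\sigma_k^{*,j}$ be the singular values of $u$ with
    respect to $\|\cdot\|_{*,j}$. Let $V_j\subset\Umin_j(u)$ be spanned by the
    first $r$ left singular functions, omitting those with singular value zero.
    We denote by $u_r^*$ the $H^1$-orthogonal projection of $u$ onto
    $\bigotimes_jV_j$.
\end{definition}

\begin{theorem}\label{thm:hosvd}
    In the setting of Definition \ref{def:hosvd}, let
    $\eps^2:=\sum_{j=1}^d\sum_{k>r}(\sigma_k^{*,j})^2$. Then
    \begin{align*}
        \|u-u_r^*\|_1\leq2d\,\Gamma^{1/2}\eps
        \leq(2d)^{3/2}\,\Gamma^{1/2}\min_{v\in\mc T_r\cap S}\|u-v\|_1.
    \end{align*}
\end{theorem}
\begin{proof}
    Use $L^2$-orthonormal and $H^1$-orthogonal bases of the $S_j$. For an
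    element of the product basis, let $\kappa_i\in[0,\Gamma^2]$ be the squared
    norm of the derivative of its $i$-th factor. The squared norms
    $\|\cdot\|_1^2$ and $\|\cdot\|_{*,j}^2$ are diagonal, with the weights
    \begin{align*}
        1+\sum_i\kappa_i\qquad\text{and}\qquad
        \Big(1+\frac{\kappa_j}\Gamma\Big)
        \Big(1+\sum_{i\neq j}\frac{\kappa_i}\Gamma\Big).
    \end{align*}
    Since $\kappa_j\leq\Gamma^2$, it follows that
    \begin{align}\label{eq:equiv}
        \Gamma^{-1}\|v\|_1^2\leq\|v\|_{*,j}^2\leq2\|v\|_1^2,\qquad v\in S.
    \end{align}
    Let $P_j$ and $Q_j$ act in the $j$-th factor as the orthogonal projections
    onto $V_j$ for $\|\cdot\|_*$ and $\|\cdot\|_0$, respectively. Put
    $\delta_j:=\|u-P_ju\|_{*,j}$, so that $\eps^2=\sum_j\delta_j^2$. By the
    optimality of the SVD and \eqref{eq:equiv}, $\delta_j^2\leq2\|u-v\|_1^2$ for
    all $v\in\mc T_r\cap S$. This proves the second inequality.

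    Fix $i\neq j$, and put $Q:=\prod_{l\neq i,j}Q_l$ and $y_{ij}:=QP_iP_ju$. For
    $l\neq i,j$, the $Q_l$ are commuting $\|\cdot\|_{e_i}$-orthogonal
    projections, and $Q_l$ has the same range as $P_l$. Hence
    \begin{align*}
        \|u-Qu\|_{e_i}^2\leq\sum_{l\neq i,j}\|u-Q_lu\|_{e_i}^2
        \leq\sum_{l\neq i,j}\|u-P_lu\|_{e_i}^2
        \leq\Gamma\sum_{l\neq i,j}\delta_l^2.
    \end{align*}
    Let $\|\cdot\|_{ij}$ be the canonical norm with $\|\cdot\|_*$ in the factors
    $i$ and $j$ and $L^2$ in the others. It is bounded by both $\|\cdot\|_{*,i}$
    and $\|\cdot\|_{*,j}$, and $P_i$, $P_j$ are commuting orthogonal projections
    for it. Thus
    \begin{align*}
        \|u-P_iP_ju\|_{e_i}^2\leq\Gamma\|u-P_iP_ju\|_{ij}^2
        \leq\Gamma(\delta_i^2+\delta_j^2).
    \end{align*}
    The splitting $u-y_{ij}=(u-Qu)+Q(u-P_iP_ju)$ is
    $\|\cdot\|_{e_i}$-orthogonal, so $\|u-y_{ij}\|_{e_i}^2\leq\Gamma\eps^2$. By
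    symmetry, the same holds for $\|\cdot\|_{e_j}$. Lemma \ref{lemma:pairs} now
    gives the first inequality.
\end{proof}

\begin{corollary}
    Let $d\geq2$ and $1\leq r\leq R$.
    \begin{enumerate}
        \item For fixed $d$, $r$ and $R<2r$, we have $K_N(r,R)\sim N^{1/2}$ as
        $N\rightarrow\infty$.
        \item If $K_N(r,R)\leq C$ with $C\geq1$, then
        $R\geq r\log(N/r)/(3\log(57C))$.
        \item If $R\geq2r\lceil\log_2(N+1)\rceil$, then $K_N(r,R)\leq2d$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    For (1), combine Theorem \ref{thm:hosvd} for $S=\mc P_N$ with Theorem
    \ref{thm:lower} for $m=2$.

    For (2), take $m:=\lceil2R/r\rceil\leq3R/r$. If $N\geq4^mr$, Theorem
    \ref{thm:lower} gives $(N/r)^{1/m}\leq40\sqrt2\,C<57C$. Otherwise
    $(N/r)^{1/m}<4$. In both cases the claim follows by taking logarithms.

    For (3), let $u\in\mc P_N$ and let $v\in\mc T_r$ be a best approximation.
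    Let $P_i^0$ and $P_i^1$ be the $L^2$- and $H^1$-orthogonal projections onto
    $\Umin_i(u)$. Form $v_j$ by applying $P_j^1$ to the $j$-th factor of $v$ and
    $P_i^0$ to the others. Then $\|u-v_j\|_{e_j}\leq\tau_r(u)$. Choose bases of
    the minimal subspaces as in the proof of Theorem \ref{thm:upper}. Split each
    into $n:=\lceil\log_2(N+1)\rceil$ bands, with squared $H^1$-norms in
    $[4^{b-1},4^b]$, $1\leq b\leq n$. On each product of bands, let $w$ have the
    coefficients of $v_j$, where $j$ is a direction with the highest band. On
    that block $\|\cdot\|_1^2\leq4d\|\cdot\|_{e_j}^2$, and so
    \begin{align*}
        \|u-w\|_1^2\leq4d\sum_{j=1}^d\|u-v_j\|_{e_j}^2\leq4d^2\tau_r(u)^2.
    \end{align*}
    The space $\Umin_i(w)$ lies in the sum of the $n$ band projections of
    $P_i^0\Umin_i(v)+P_i^1\Umin_i(v)$. Hence it is a subspace of $\Umin_i(u)$ of
    dimension at most $2nr$.
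\end{proof}

\end{document}
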